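\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{\bf Characterizations of the multivariate Student distribution via Radon and Tverberg points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A Tverberg point is an affine equivariant extension to $\R^d$ of the median of an odd sample. We prove that, among distributions with a density and a finite mean, the multivariate $t_2$-distribution is the only one for which, given the Tverberg partition, this point and its barycentric coordinate vectors in the parts are mutually independent. On the line, this characterizes $t_2$ by the independence of the median of three observations and the ratio of the smaller spacing to the larger. We also extend to every dimension the identity for the regression of the mean on the median of a $t_2$ sample. A weighted version, with finer conditioning, characterizes the multivariate $t_\nu$-distribution for each real $\nu\ge2$ among densities with a finite moment of order $\nu-1$.
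\end{abstract}

\section{Discussion of the Results}

The multivariate Student distribution is a standard model for heavy-tailed vector data. We say that a random vector in $\R^d$ has the $t_\nu$-distribution, or more precisely the distribution $t_\nu(m,\Sigma)$, if its density is proportional to
\begin{equation}\label{pdf}
\left(1+(x-m)^{T}\Sigma^{-1}(x-m)\right)^{-(\nu+d)/2},
\end{equation}
where $m\in\R^d$ and $\Sigma$ is positive definite. The customary factor $\nu$ is absorbed in $\Sigma$.

For $d=1$, Nevzorov et al. \cite{NBA03} characterize the $t_2$-distribution by the relation
\begin{equation}\label{NBA}
E[\bar X\ |\ M]=M
\end{equation}
between the mean and the median of a sample of odd size. Akhundov et al. \cite{ABN04} treat asymmetric versions. Akhundov and Nevzorov \cite{AN10} characterize $t_3$ by
\begin{equation}\label{AN}
E[(X_{2:3}-X_{1:3})^2\ |\ X_{2:3}]=E[(X_{3:3}-X_{2:3})^2\ |\ X_{2:3}].
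\end{equation}
Yanev and Ahsanullah \cite{YA10}, whose paper is our starting point, and Wang \cite{W11} reach larger $\nu$ through other quadratic regressions of order statistics.

These results leave two questions. First, the classical characterizations of the normal and gamma distributions (Geary \cite{G36}, Lukacs \cite{L55}) assert the independence of an equivariant statistic and an invariant one. Does Student's distribution have a property of this kind? Second, (\ref{NBA}) and (\ref{AN}) depend on the order of the real line. What replaces them for the affine invariant family (\ref{pdf})? We answer both questions by replacing the median with a Tverberg point.

Fix $d\ge1$ and $r\ge2$, and put
\[
n=(r-1)(d+1)+1.
\]
Let $X,X_1,\ldots,X_n$ be independent random vectors in $\R^d$ with common density $f$, and let $\bar X$ be the sample mean. By a {\it partition} $\pi$ we mean a partition of $\{1,\ldots,n\}$ into $r$ blocks of sizes $k_j+1$, where $0\le k_j\le d$. The observations in block $j$ span a $k_j$-dimensional simplex $\Delta_j$. Let $A_\pi$ be the event that $\Delta_1,\ldots,\Delta_r$ have a common point. By Tverberg's theorem \cite{T66}, at least one of these events occurs. Each has positive probability, and we write $P_\pi$ and $E_\pi$ for probability and expectation given $A_\pi$.

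On $A_\pi$ the common point $T$ is almost surely unique; it is the {\it Tverberg point}. Let $\Lambda_j$ be its vector of barycentric coordinates in $\Delta_j$, with the vertices listed by their indices. If $d=1$, then $n=2r-1$ and $T$ is the sample median. In this case $A_\pi$ depends only on the ranks, so conditioning on it does not change the law of the order statistics. Finally, let $\pi_0$ be a partition with block sizes $2,d,d+1,\ldots,d+1$.

\medskip
{\bf Theorem 1 ($t_2$-distribution)}\ {\it Assume that $X$ has a density and $E|X|<\infty$. For any fixed $d\ge1$ and $r\ge2$, the following are equivalent.

(a) $X$ has a $t_2$-distribution.

(b) For every partition $\pi$, the vectors $T,\Lambda_1,\ldots,\Lambda_r$ are independent under $P_\pi$.

(c) The vectors $T,\Lambda_1,\Lambda_2$ are independent under $P_{\pi_0}$.

\noindent Moreover, if $X$ has distribution $t_2(m,\Sigma)$, then under every $P_\pi$ each $\Lambda_j$ is uniform on its simplex and $T$ has distribution $t_{n+1}(m,\Sigma)$.}

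\medskip
No symmetry, smoothness or positivity of $f$ is assumed. For $d=1$ the law of the median of a $t_2$ sample is known; see Jones \cite{J02}.

When $r=2$, exactly one of the events $A_\pi$ occurs almost surely, up to the order of the blocks, and $T$ is the {\it Radon point} of the $d+2$ observations. The triple $(\pi,\Lambda_1,\Lambda_2)$ records their affine dependence. It is therefore a maximal invariant under the affine group, and we call it the {\it affine shape} of the sample.

\medskip
{\bf Corollary 1 (location and shape)}\ {\it Assume that $X$ has a density $f$ and $E|X|<\infty$. If $d\ge2$, assume also that $f>0$ and
\begin{equation}\label{tail}
f(x+y)/f(x)\to1\quad\mbox{as }|x|\to\infty,\quad\mbox{uniformly for bounded }y.
\end{equation}
Then the Radon point of $d+2$ observations is independent of their affine shape if and only if $X$ has a $t_2$-distribution. In particular, for $d=1$,
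\[
X_{2:3}\qquad\mbox{and}\qquad
\frac{\min(X_{2:3}-X_{1:3},\,X_{3:3}-X_{2:3})}{\max(X_{2:3}-X_{1:3},\,X_{3:3}-X_{2:3})}
\]
are independent if and only if $X$ has a $t_2$-distribution.}

\medskip
We next consider regressions and other degrees of freedom. Let $L_j$ be the linear subspace parallel to $\Delta_j$. Write $\Lambda=(\Lambda_1,\ldots,\Lambda_r)$, $L=(L_1,\ldots,L_r)$ and
\[
W=\prod_{j=1}^r\vol_{k_j}(\Delta_j),\qquad\mbox{where }\vol_0=1.
\]

{\bf Theorem 2 ($t_\nu$-distribution)}\ {\it Let $\nu\ge2$ be real. Assume that $X$ has a density and $E|X|^{\nu-1}<\infty$. If $X$ has a $t_\nu$-distribution, then for every partition $\pi$
\begin{equation}\label{reg}
E_\pi\left[W^{\nu-2}(\bar X-T)\ |\ T,\Lambda,L\right]=0\qquad\mbox{a.s.}
\end{equation}
Conversely, if (\ref{reg}) holds for one partition that has a block of size two, then $X$ has a $t_\nu$-distribution.}

\medskip
For $\nu=2$ the weight disappears, and we obtain (\ref{NBA}) in every dimension. The proof also gives in closed form the simplicial depth of Liu \cite{L90}, that is, the probability $S(x)$ that $x$ lies in the convex hull of $d+1$ observations.

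\medskip
{\bf Corollary 2 (regression and depth)}\ {\it If $X$ has distribution $t_2(m,\Sigma)$, then for every partition $\pi$
\begin{equation}\label{plain}
E_\pi[\bar X\ |\ T]=T\qquad\mbox{a.s.}
\end{equation}
Furthermore,}
\begin{equation}\label{depth}
S(x)=2^{-d}\left(1+(x-m)^T\Sigma^{-1}(x-m)\right)^{-(d+1)/2}.
\end{equation}

{\bf Remarks}\ (i) For $d=1$ and $n=3$, the quantity $W$ is the range, and (\ref{reg}) gives
\[
E\left[(X_{3:3}-X_{1:3})^{\nu-2}(X_{1:3}-2X_{2:3}+X_{3:3})\ |\ X_{2:3}\right]=0.
\]
This is (\ref{NBA}) for $\nu=2$ and (\ref{AN}) for $\nu=3$.

(ii) In stochastic geometry, the densities (\ref{pdf}) are called beta prime. Gusakova and Kabluchko \cite{GK25} and Kabluchko and Panzo \cite{KP25} find for them the probabilities of the different types of Radon partition. Our results concern the common point, its coordinates, and the converse problem. As a check, (\ref{depth}) shows that the convex hull of $d+2$ observations from $t_2$ is a simplex with probability
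\[
(d+2)ES(X)=2(d+2)\Big/\binom{2d+2}{d+1},
\]
in agreement with \cite[Example 2.10]{GK25}.

(iii) For $d\ge2$ we do not prove that (\ref{plain}) alone characterizes $t_2$; the converse in Theorem 2 uses the finer conditioning. We also do not know whether (\ref{tail}) can be removed from Corollary 1. Theorems 1 and 2 do not use (\ref{tail}).

(iv) The direct statements rest on the fact, due to Pillai and Meng \cite{PM16}, that a convex combination of the variables $\tan(\alpha_i+\theta)$ is standard Cauchy when $\theta$ is uniform. For the converse in Theorem 1 we write the joint density as a mixed volume. Independence then becomes equality in Minkowski's quadratic inequality, which yields a separate equation on almost every line.

\section{Proofs}

We introduce some notation and then prove four lemmas. Let
\[
\Omega_k=\{\lambda\in\R^k:\ \lambda_i\ge0,\ \lambda_1+\cdots+\lambda_k\le1\}.
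\]
We regard $\Lambda_j$ as a point of $\Omega_{k_j}$ by omitting the coordinate of the first vertex. Let $U_j$ be the $d\times k_j$ matrix of the edges of $\Delta_j$ issuing from that vertex.

For a $d\times k$ matrix $U$ with columns $u_1,\ldots,u_k$, let $[U]$ be the $k$-volume of the parallelepiped they span. With $u_0=0$, put
\[
G_\lambda(x,U)=\prod_{i=0}^k f(x-U\lambda+u_i),\qquad\lambda\in\Omega_k.
\]
For a $k$-dimensional subspace $H$, put
\begin{align*}
w(x,\lambda,H)&=\int_{H^k}[U]^{d-k+\nu-1}G_\lambda(x,U)\,d_HU,\\
z_i(x,\lambda,H)&=\int_{H^k}u_i\,[U]^{d-k+\nu-1}G_\lambda(x,U)\,d_HU,
\end{align*}
where $d_HU$ is Lebesgue measure on $H^k$. For $k=0$ we have $w=f(x)$, and for $k=1$ we write $z=z_1$. Subspaces carry the rotation invariant measure. Let $N_k$ be the set of $x$ such that $G_\lambda(x,U)=0$ for almost all $(\lambda,U)$. Thus $N_0=\{f=0\}$.

Since $\sum k_j=(r-1)d$, the linear map
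\begin{equation}\label{map}
(x,\lambda_1,\ldots,\lambda_r)\mapsto(x-U_1\lambda_1,\ldots,x-U_r\lambda_r),\qquad\lambda_j\in\R^{k_j},
\end{equation}
acts on $\R^{rd}$. Let $J=J(U_1,\ldots,U_r)$ be the absolute value of its determinant. The determinant is linear in each column of each $U_j$. It is not identically zero, as one sees by choosing the spaces $L_j^\perp$ to be complementary coordinate subspaces. Changes of basis give, for invertible $A$,
\begin{equation}\label{J}
J=D(L)\prod_j[U_j],\qquad J(AU_1,\ldots,AU_r)=|\det A|^{r-1}J(U_1,\ldots,U_r),
\end{equation}
where $D(L)$ depends only on the column spaces and is positive almost everywhere.

\medskip
{\bf Lemma 1}\ {\it Let $\nu\ge2$ and $E|X|^{\nu-1}<\infty$.

(i) We have $P(A_\pi)>0$. Under $P_\pi$, the density of $(T,\Lambda,U_1,\ldots,U_r)$ is proportional to $J\prod_jG_{\lambda_j}(x,U_j)$.

(ii) Under the probability measure proportional to $W^{\nu-2}dP_\pi$, the density of $(T,\Lambda,L)$ is proportional to $D(L)\prod_jw(x,\lambda_j,L_j)$. Given these variables, the mean of column $i$ of $U_j$ is $(z_i/w)(x,\lambda_j,L_j)$.

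(iii) The map $\lambda\mapsto G_\lambda$ is continuous from $\Omega_k$ to $L^1([U]\,dx\,dU)$. For $k\ge1$ we have $N_k\subset N_1$ up to a null set.}

\medskip
{\bf Proof.}\ (i) When $J>0$, the affine hulls of the simplices meet in exactly one point. For fixed edges, (\ref{map}) expresses the first vertices in terms of that point and its coordinates. This gives the density. It also shows that $A_\pi$ contains a nonempty open set of configurations. Since $A_\pi$ is invariant under translations and dilations, we can shrink this set towards a density point of $\{f>0\}$, and so $P(A_\pi)>0$.

(ii) Each $[U_j]$ is at most a constant times the product of the factors $1+|X_i|$ over block $j$. Hence $W^{\nu-2}(1+\max|X_i|)$ is integrable. Now apply (i), (\ref{J}) and the linear Blaschke--Petkantschin formula
\[
dU=c_{d,k}[U]^{d-k}\,d_HU\,dH
\]
(Schneider and Weil \cite[Section 7.2]{SW08}).

(iii) We have $G_\lambda(x,U)=G_0(x-U\lambda,U)$. Continuity follows from the continuity of translations in $L^1$ and dominated convergence. Consequently, for every $\lambda\in\Omega_k$, the function $G_\lambda$ vanishes for almost all $(x,U)$ with $x\in N_k$. Take $\lambda=(t,0,\ldots,0)$ and integrate out $u_2,\ldots,u_k$ to obtain the inclusion.

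\medskip
{\bf Lemma 2}\ {\it Let $k\ge1$ and $p>0$. Form $G_\lambda$ from the function $g(y)=(1+|y|^2)^{-(k+1+p)/2}$ on $\R^k$, with $U$ a $k\times k$ matrix. Then, for every $\lambda\in\Omega_k$ and almost every $x$,
\begin{equation}\label{cauchy}
\int|\det U|^pG_\lambda(x,U)\,dU=C_{k,p}\,(1+|x|^2)^{-(k+1)/2}.
\end{equation}
Moreover, for almost every $(x,\lambda)$ and $1\le i\le k$,}
\begin{equation}\label{zero}
\int u_i\,|\det U|^pG_\lambda(x,U)\,dU=0.
\end{equation}

{\bf Proof.}\ Let $v_0,\ldots,v_k$ be points of the unit sphere in $\R^{k+1}$ with joint density proportional to $|\det(v_0,\ldots,v_k)|^p$. Write $v_i=h_i\,(Y_i,1)$ with $Y_i\in\R^k$, and let $U$ have columns $Y_i-Y_0$. Then
\[
|h_i|=(1+|Y_i|^2)^{-1/2},\qquad|\det(v_0,\ldots,v_k)|=|\det U|\prod_i|h_i|.
\]
Surface measure projects to a multiple of $(1+|y|^2)^{-(k+1)/2}dy$. Thus the joint density of the $Y_i$ is proportional to $|\det U|^p\prod g(Y_i)$. Up to a constant not depending on $\lambda$, the left side of (\ref{cauchy}) is the density of
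\[
R_\lambda=Y_0+U\lambda=\sum_{j=0}^k\lambda_jY_j,\qquad\lambda_0=1-\lambda_1-\cdots-\lambda_k.
\]

Fix a unit vector $e\in\R^k$. Rotate all the $v_j$ through an independent uniform angle $\theta$ in the plane of $(e,0)$ and $(0,1)$. This preserves their joint law. Hence $e\cdot R_\lambda$ is distributed as $\sum\lambda_j\tan(\alpha_j+\theta)$, where the $\alpha_j$ are independent of $\theta$. This sum is standard Cauchy \cite{PM16}. For completeness, here is the usual holomorphic argument (compare Letac \cite{L77}). The sum is the value at $\zeta=e^{2\mathrm{i}\theta}$ of
\[
B(\zeta)=\mathrm{i}\sum_j\lambda_j\frac{1-e^{2\mathrm{i}\alpha_j}\zeta}{1+e^{2\mathrm{i}\alpha_j}\zeta}.
\]
The function $B$ maps the unit disc into the upper half-plane, and $B(0)=\mathrm{i}$. For $s>0$, the bounded holomorphic function $e^{\mathrm{i}sB}$ therefore has boundary mean $e^{-s}$. It follows that $R_\lambda$ has characteristic function $e^{-|\xi|}$, which proves (\ref{cauchy}).

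For $R>0$, integration first in $\lambda_i$ gives
\begin{equation}\label{loc}
|u_i|\int_{\Omega_k}{\bf 1}\{|Y_0+U\lambda|\le R\}\,d\lambda\le2R.
\end{equation}
So the integral in (\ref{zero}) converges absolutely almost everywhere and is locally integrable in $(x,\lambda)$. Let $\chi$ be a smooth function with compact support in the interior of $\Omega_k$. Integrating the left side of (\ref{zero}) against $\chi(\lambda)$ gives a vector field $v(x)$. For a test function $\psi$ on $\R^k$, (\ref{cauchy}) and (\ref{loc}) give
\[
0=-\int\partial_i\chi(\lambda)\,E\psi(R_\lambda)\,d\lambda
=E\int\chi(\lambda)\,u_i\cdot\nabla\psi(R_\lambda)\,d\lambda
=c\int v\cdot\nabla\psi\,dx
\]
with $c>0$. Thus $v$ is divergence free. It also commutes with all orthogonal maps. Its convolution with a radial mollifier is a smooth radial field with zero flux through every sphere about the origin, and hence vanishes. Therefore $v=0$. As $\chi$ is arbitrary, (\ref{zero}) follows.

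\medskip
{\bf Lemma 3}\ {\it Let $p\ge1$, and let $g$ be a probability density on $\R$ with a finite moment of order $p$. Suppose that
\begin{equation}\label{line}
\int_{-\infty}^\infty u|u|^p\,g(x-\lambda u)\,g(x+(1-\lambda)u)\,du=0
\end{equation}
for almost all $(x,\lambda)\in\R\times(0,1)$ with $g(x)>0$. Then $g$ is a $t_{p+1}$ density.}

\medskip
{\bf Proof.}\ We may assume that $g$ has mean zero. For $s>-1$, put
\[
a_s(x)=\int_{-\infty}^x(x-y)^sg(y)\,dy,\qquad b_s(x)=\int_x^\infty(y-x)^sg(y)\,dy.
\]
Relation (\ref{line}) equates two nonnegative integrals, over $u>0$ and over $u<0$. Multiply both by $\lambda^s(1-\lambda)^{p-s}$, integrate in $\lambda$, and use $\lambda|u|$ and $(1-\lambda)|u|$ as variables. For $-1<s<p+1$ we obtain
\begin{equation}\label{ab}
a_sb_{p-s}=b_sa_{p-s}\qquad\mbox{a.e. on }\{g>0\}.
\end{equation}
(For integer orders, Bignozzi et al. \cite{BMP22} show that Student densities satisfy these identities. Here we need a converse.)

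For $s=0$ and $s=1$ both sides are continuous, so (\ref{ab}) holds throughout the support. Across a gap in the support, $a_0/b_0$ would be constant while $a_p/b_p$ would increase strictly. Hence the support is an interval. On its interior $I$ we have
\begin{equation}\label{ce}
a_p=ca_0,\qquad b_p=cb_0,\qquad a_{p-1}=ea_1,\qquad b_{p-1}=eb_1,
\end{equation}
where $c=a_p+b_p$ and $e$ is a positive continuous function. Since $a_1-b_1=x$,
\[
c'=p(a_{p-1}-b_{p-1})=pex.
\]
Let
\[
\tau=a_1-xa_0=b_1+xb_0=\int_x^\infty yg(y)\,dy,
\]
which is positive on $I$. Differentiating the first identity in (\ref{ce}) gives $cg=pe\tau$ almost everywhere. As $\tau'=-xg$, it follows that $(c\tau)'=0$. Thus
\begin{equation}\label{ctau}
c\tau=\kappa>0\qquad\mbox{on }I.
\end{equation}
At a finite endpoint of $I$, the function $\tau$ would tend to zero while $c$ remained bounded. Hence $I=\R$, and $g>0$ almost everywhere.

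If $p=1$, then $e=1/c$ and $cc'=x$. Therefore $c^2=x^2+c(0)^2$ and $g=\kappa c^{-3}$, as required.

Let $p>1$. By (\ref{ctau}), $\tau=O(|x|^{-p})$, so the variance $\sigma^2=\int\tau\,dx$ is finite. The function $a_{p-1}b_2+b_{p-1}a_2$ is locally absolutely continuous, with derivative
\[
(p-1)(a_{p-2}b_2-b_{p-2}a_2)+2(b_{p-1}a_1-a_{p-1}b_1)=0
\]
by (\ref{ab}) with $s=2$ and $s=1$. Hence, with $\omega=a_1b_2+b_1a_2$, the product $pe\omega$ is a positive constant $\kappa_1$, and $c'\omega=\kappa_1x$. Also $\omega'=a_0b_2-b_0a_2$, so
\[
\omega-x\omega'=\tau(a_2+b_2)=\tau(x^2+\sigma^2).
\]
The positive, continuously differentiable function $\eta=c\omega$ therefore satisfies
\[
\eta-x\eta'=\kappa(x^2+\sigma^2)-\kappa_1x^2.
\]
Solving on each half-line, we find
\[
\eta(x)=\kappa\sigma^2+\eta'(0)x+(\kappa_1-\kappa)x^2.
\]
Now $c'/c=\kappa_1x/\eta$, while the definition of $c$ gives $xc'/c\to p$ as $|x|\to\infty$. So, for some $x_0$ and some $\delta>0$,
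\[
\frac{c'}{c}=\frac{px}{(x-x_0)^2+\delta^2},
\]
and
\[
c=C\left((x-x_0)^2+\delta^2\right)^{p/2}\exp\left(\frac{px_0}{\delta}\arctan\frac{x-x_0}{\delta}\right).
\]
Since $c(x)/|x|^p\to1$ at both $+\infty$ and $-\infty$, we must have $x_0=0$. Finally, $g=\kappa c'/(xc^2)$ is proportional to $(x^2+\delta^2)^{-(p+2)/2}$.

\medskip
{\bf Lemma 4}\ {\it Let $\nu\ge2$, $E|X|^{\nu-1}<\infty$ and $k=1$. If $z(x,\lambda,H)=0$ for almost all $(x,\lambda,H)$ with $f(x)>0$, then $X$ has a $t_\nu$-distribution.}

\medskip
{\bf Proof.}\ Put $p=\nu+d-2$. Polar coordinates give
\[
\iint w(x,0,H)\,dx\,dH=c\,E|X_1-X_2|^{\nu-1}<\infty.
\]
Hence the restriction of $f$ to almost every line is integrable, has a finite moment of order $p$, and satisfies (\ref{line}). By Lemma 3, it is almost everywhere either zero or a multiple of a $t_{p+1}$ density. In particular, the indicator of $\{f>0\}$ takes the same value at $x$ and $x+u$ for almost all $(x,u)$. Thus $f>0$ almost everywhere.

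The function $q=f^{-2/(\nu+d)}$ now agrees almost everywhere with a quadratic polynomial on almost every line. Choose a basis of directions for each of which almost every parallel line has this property. Lagrange interpolation at generic nodes, in one coordinate after another, shows that $q$ is almost everywhere a polynomial. Its restriction to almost every line has degree two, so it has degree two.

The polynomial $q$ is nonnegative. If its quadratic part were singular, it would be constant in some direction, and $f$ would not be integrable. A zero of $q$ would also make $f$ nonintegrable. Hence $f$ has the form (\ref{pdf}).

\subsection{Proof of Theorem 1}

In this subsection $\nu=2$.

Assume (a). By affine equivariance we may take $m=0$ and $\Sigma$ equal to the identity matrix $I_d$. The restriction of $f$ to a $k$-dimensional flat is, up to translation, scaling and a constant factor, the function $g$ of Lemma 2 with $p=d-k+1$. By (\ref{cauchy}),
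\[
w(x,\lambda,H)=w(x,0,H)\qquad\mbox{a.e.}
\]
By Lemma 1(ii), the density of $(T,\Lambda)$ does not depend on $\lambda_1,\ldots,\lambda_r$ and can be evaluated at $\lambda_1=0,\ldots,\lambda_r=0$. By the formula in Lemma 1(i), it is proportional to
\[
f(x)^r\,EJ(U_1,\ldots,U_r),
\]
where now all the columns are independent copies of $X-x$.

Each coordinate of $X$ has density $\frac12(1+t^2)^{-3/2}$, and its mean distance from a point $s$ is $(1+s^2)^{1/2}$. With $A=(I_d+xx^T)^{1/2}$, rotational symmetry gives
\[
E|\xi\cdot(X-x)|=\left(|\xi|^2+(\xi\cdot x)^2\right)^{1/2}=E|\xi\cdot AX|,\qquad\xi\in\R^d.
\]
Since $J$ is the absolute value of a multilinear function, we can replace its columns one at a time by copies of $AX$ without changing $EJ$. By (\ref{J}), $EJ$ is a constant times $(1+|x|^2)^{(r-1)/2}$. The density of $(T,\Lambda)$ is therefore proportional to
\[
(1+|x|^2)^{-r(d+2)/2+(r-1)/2}=(1+|x|^2)^{-(n+1+d)/2}.
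\]
This proves (b) and the last assertion of the theorem. Clearly (b) implies (c). We prove in four steps that (c) implies (a).

\medskip
{\it Step 1: factorization.} For $\lambda\in[0,1]$ and $\mu\in\Omega_{d-1}$, put
\[
\Phi(x;\lambda,\mu)=\iint|\det(u,U)|\,G_\lambda(x,u)\,G_\mu(x,U)\,du\,dU,
\]
where $u\in\R^d$ and $U$ is a $d\times(d-1)$ matrix. For $\pi_0$ we have $J=|\det(U_1,U_2)|\prod_{j\ge3}|\det U_j|$. Also, by the substitution used in Lemma 1,
\begin{equation}\label{S}
S(x)=\int_{\Omega_d}\int|\det U|\,G_\lambda(x,U)\,dU\,d\lambda.
\end{equation}
So the density of $(T,\Lambda_1,\Lambda_2)$ is proportional to $\Phi S^{r-2}$. By Lemma 1(iii), $\Phi$ vanishes almost everywhere on $\{S=0\}$. Thus (c) gives
\begin{equation}\label{factor}
\Phi(x;\lambda,\mu)=\gamma(\lambda,\mu)\,b(x)\qquad\mbox{a.e.},
\end{equation}
where $b$ is not almost everywhere zero and $\gamma$ is a function of $\lambda$ times a function of $\mu$.

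Since $|\det(u,U)|\le|u|[U]$, Lemma 1(iii) shows that $\Phi(\cdot\,;\lambda,\mu)$ depends continuously on $(\lambda,\mu)$ for convergence in measure. The multiples of $b$ form a closed line for this convergence. We may therefore take $\gamma$ continuous, and then (\ref{factor}) holds for {\it every} $(\lambda,\mu)$, for almost every $x$. In particular it applies to
\[
\Phi(x;0,0)=f(x)^2h(x),\qquad h(x)=E|\det(X_1-x,\ldots,X_d-x)|>0.
\]
We normalize so that $b=f^2h$ and $\gamma(0,0)=1$. The product form of $\gamma$ then reads
\begin{equation}\label{product}
\gamma(\lambda,\mu)=\gamma(\lambda,0)\,\gamma(0,\mu).
\end{equation}
Put $\alpha(\lambda)=\gamma(\lambda,0)$. In Steps 2 and 3 we show that, for $k=1$ and each $\lambda\in(0,1)$,
\begin{equation}\label{goal}
w(x,\lambda,H)=\alpha(\lambda)\,w(x,0,H)\qquad\mbox{for almost all }(x,H).
\end{equation}

{\it Step 2: the case $d\ge2$.} A measure $\rho$ on $\R^d$ with $\int|u|\,\rho(du)<\infty$ generates a zonoid, namely the compact convex set with support function $\xi\mapsto\int|\xi\cdot u|\,\rho(du)$. Let $V$ denote mixed volume. We use the following facts from Schneider \cite[Sections 3.5, 5.3 and 7.6]{S14}.

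(Z1) If $Z_i$ is generated by $\rho_i$, then
\[
V(Z_1,\ldots,Z_d)=\frac{2^d}{d!}\int|\det(u_1,\ldots,u_d)|\,\rho_1(du_1)\cdots\rho_d(du_d).
\]

(Z2) An even measure on the unit sphere is determined by the zonoid it generates.

(Z3) Convex bodies $Z$ and $K$ with interior points satisfy Minkowski's inequality
\[
V(Z,K,\ldots,K)^2\ge V(Z,Z,K,\ldots,K)\,\vol K.
\]
If $K$ has a unique supporting hyperplane at each boundary point, then equality holds only when $Z$ and $K$ are homothetic \cite[Theorem 7.6.8]{S14}.

Let $K=K(x)$ be generated by the law of $X-x$, and let $Z_\lambda=Z_\lambda(x)$ be generated by $G_\lambda(x,u)\,du$. The latter is defined for almost every $x$, and $Z_0=f(x)K$. The generating measures are absolutely continuous. Hence $K$ has interior points, and $Z_\lambda$ either has interior points or equals $\{0\}$.

If $x$ is a density point of $\{f>0\}$, then $K$ has the smoothness required in (Z3). Indeed, suppose that two distinct unit vectors $\xi,\xi'$ were outer normals at the same boundary point. The support function would be additive on this pair, so $\xi\cdot(X-x)$ and $\xi'\cdot(X-x)$ would almost surely not have opposite signs. But $X-x$ falls in every nonempty open cone with positive probability.

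Take $\mu=(t,0,\ldots,0)$ in the definition of $\Phi$, and use $u_i-tu_1$ as variables in place of the columns $u_i$, $i\ge2$, of $U$. By (Z1),
\begin{equation}\label{mixed}
\Phi(x;\lambda,(t,0,\ldots,0))=2^{-d}d!\,V(Z_\lambda,Z_t,K,\ldots,K).
\end{equation}
This is symmetric in $\lambda$ and $t$, so $\gamma(0,(t,0,\ldots,0))=\alpha(t)$. Setting $t=0$ and $t=\lambda$ and using (\ref{factor}) and (\ref{product}), we obtain for almost every $x$
\begin{align}
f(x)\,V(Z_\lambda,K,\ldots,K)&=\alpha(\lambda)f(x)^2\vol K,\label{V1}\\
V(Z_\lambda,Z_\lambda,K,\ldots,K)&=\alpha(\lambda)^2f(x)^2\vol K.\label{V2}
\end{align}
If $\alpha(\lambda)f(x)=0$, then (\ref{V2}) forces $Z_\lambda=\{0\}$. Otherwise equality holds in (Z3), and the two bodies, both symmetric about the origin, are dilates of each other. In both cases
\[
Z_\lambda=\alpha(\lambda)f(x)K=\alpha(\lambda)Z_0.
\]
In polar coordinates, $Z_\lambda$ is generated by the even measure $\frac12w(x,\lambda,\R\theta)\,d\theta$ on the unit sphere. Now (Z2) gives (\ref{goal}).

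\medskip
{\it Step 3: the case $d=1$.} Here $H=\R$ and $\Phi=fw$, so (\ref{factor}) gives
\[
w(x,\lambda)=\alpha(\lambda)f(x)h(x)\qquad\mbox{a.e. on }\{f>0\}.
\]
We must extend this beyond $\{f>0\}$. Let $F$ be the distribution function of $X$. By (\ref{S}), $\int_0^1w\,d\lambda=2F(1-F)$. Hence $fh=\kappa F(1-F)$ almost everywhere on $\{f>0\}$, for a constant $\kappa>0$. We may thus assume that $f$ vanishes off its support and that
\[
f\le\varphi:=\kappa F(1-F)/h
\]
everywhere. The function $\varphi$ is bounded and continuous.

The function $(1+|y|)f(y)$ is bounded and integrable, so it belongs to $L^2$. Since
\[
|u|\le(1+|x-\lambda u|)(1+|x+(1-\lambda)u|),
\]
the continuity of translations in $L^2$ shows that $w(\cdot,\lambda)$ is continuous for $0<\lambda<1$. Consequently $w(x,\lambda)=\alpha(\lambda)\varphi(x)h(x)$ at every point of the support.

Suppose that $x$ is the left endpoint of a bounded gap in the support. We have
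\[
w(x,\lambda)=\frac1{(1-\lambda)^2}\int|y-x|\,f(y)\,f\left(x-\frac{\lambda(y-x)}{1-\lambda}\right)dy.
\]
For each $y<x$, the last factor vanishes when $\lambda$ is small. The reverse Fatou lemma gives
\[
\limsup_{\lambda\to0}w(x,\lambda)\le\varphi(x)E(X-x)_+<\varphi(x)h(x),
\]
which contradicts $\alpha(0)=1$. So the support is an interval. Outside it both $w$ and $\varphi$ vanish, and therefore $w(\cdot,\lambda)=\alpha(\lambda)\varphi h$ on all of $\R$. Letting $\lambda\to0$ in $L^1$ gives $w(\cdot,0)=\varphi h$, and (\ref{goal}) follows.

\medskip
{\it Step 4: conclusion.} On almost every line, (\ref{goal}) holds almost everywhere for all rational $\lambda$. Identify such a line with $\R$, and let $g$ be the restriction of $f$. As in Lemma 4, we may assume that the measure
\[
\rho(dy,du)=|u|^dg(y)g(y+u)\,dy\,du
\]
is finite. The function $w(\cdot,\lambda,H)$ is the density of its image under $(y,u)\mapsto y+\lambda u$. For rational $\lambda$ these images are proportional and have the same mass, so they coincide. By weak continuity they coincide for all $\lambda\in[0,1]$.

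Let $\psi$ be continuous with compact support, and let $\Psi$ be a primitive of $\psi$, which is bounded. For $0\le s<t\le1$,
\[
0=\int\left[\Psi(y+tu)-\Psi(y+su)\right]\rho(dy,du)=\int_s^t\int\psi(x)\,z(x,\lambda,H)\,dx\,d\lambda.
\]
The use of Fubini's theorem is justified by (\ref{loc}). Hence $z=0$ almost everywhere, and Lemma 4 gives (a).

\subsection{Proof of Corollary 1}

If $X$ has distribution $t_2(m,\Sigma)$, Theorem 1 shows that the conditional law of $T$ given $(\pi,\Lambda_1,\Lambda_2)$ is always $t_{d+3}(m,\Sigma)$. So $T$ is independent of the shape.

For $d=1$, the vector $\Lambda_2$ is trivial under $P_{\pi_0}$, and the converse is the implication from (c) to (a). In this case the shape consists of the stated ratio and the indices of the median, of its nearer neighbor and of its farther neighbor. By exchangeability, these indices are independent of the order statistics. This proves the assertion about spacings.

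Let $d\ge2$, and suppose that $T$ is independent of the shape. Step 1 still gives (\ref{factor}) with $\gamma$ continuous, but it no longer gives (\ref{product}). That relation was used only to obtain (\ref{V2}). Fix $0<\lambda<1$ and put $\gamma_*=\gamma(\lambda,(\lambda,0,\ldots,0))$. We have (\ref{V1}) and
\[
V(Z_\lambda,Z_\lambda,K,\ldots,K)=\gamma_*f(x)^2\vol K.
\]
By (Z3), $\gamma_*\le\alpha(\lambda)^2$. It suffices to prove the reverse inequality.

Let $X_0$ be a further observation, and consider the finite measure
\[
dQ=|\det(X_1-X_0,\ldots,X_d-X_0)|\,dP.
\]
Under $Q$, the vector $X_0$ has density $fh$. By (Z1) and (\ref{V1}), the vector $Y=(1-\lambda)X_0+\lambda X_1$ has density
\[
2^{-d}d!\,V(Z_\lambda,K,\ldots,K)=\alpha(\lambda)fh.
\]
Comparing masses gives $\alpha(\lambda)=1$.

The function $h(x)$ is the expected absolute determinant of the vectors $(x,1),(X_1,1),\ldots,(X_d,1)$. It is thus a norm of $(x,1)$, and $h(x)\ge c(1+|x|)$ for some $c>0$. Given $0<\varepsilon<1/2$, Hadamard's inequality therefore provides a ball $B$ about the origin such that
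\begin{equation}\label{ball}
E\left[|\det(X_1-x,\ldots,X_d-x)|\,{\bf 1}\{X_1\notin B\}\right]\le\varepsilon h(x)\qquad\mbox{for all }x.
\end{equation}
Let $K^B$ be generated by the law of $X-x$ restricted to $\{X\in B\}$. By (\ref{ball}) and (Z1),
\[
V(K^B,K^B,K,\ldots,K)\ge(1-2\varepsilon)\vol K.
\]

Let $Z^B\subset Z_\lambda$ be generated by the part of $G_\lambda(x,u)\,du$ on which $x-\lambda u$ or $x+(1-\lambda)u$ lies in $B$. For $x\notin B$ these two cases are disjoint. Use the point lying in $B$ as the variable of integration, and apply (\ref{tail}) to the other point. For $R$ large and $|x|>R$, we obtain
\[
(1-\varepsilon)\beta(x)K^B\subset Z^B\subset(1+\varepsilon)\beta(x)K^B,
\]
where
\[
\beta(x)=\lambda^{-d-1}f(x/\lambda)+(1-\lambda)^{-d-1}f(x/(1-\lambda)).
\]
By symmetry and (\ref{ball}),
\[
Q(|Y|>R,\ X_0\notin B,\ X_1\notin B)\le2\,Q(|X_0|>R,\ X_1\notin B)\le2\varepsilon\int_{|x|>R}fh\,dx.
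\]
On the event that $X_0$ or $X_1$ lies in $B$, the density of $Y$ at $|x|>R$ is
\[
2^{-d}d!\,V(Z^B,K,\ldots,K)\le(1+\varepsilon)\beta h.
\]
It follows that
\[
(1-2\varepsilon)\int_{|x|>R}fh\,dx\le(1+\varepsilon)\int_{|x|>R}\beta h\,dx.
\]
So $(1+\varepsilon)\beta\ge(1-2\varepsilon)f$ on a subset of $\{|x|>R\}$ of positive measure. On this subset the monotonicity of mixed volumes gives
\[
\gamma_*\ge(1-\varepsilon)^2(1-2\varepsilon)^3(1+\varepsilon)^{-2}.
\]
Letting $\varepsilon\to0$, we get $\gamma_*\ge1$. Thus (\ref{V2}) holds, and Steps 2 and 4 show that $X$ has a $t_2$-distribution.

\subsection{Proof of Theorem 2}

We work under the probability measure proportional to $W^{\nu-2}dP_\pi$. Relation (\ref{reg}) says that, under this measure, $\bar X-T$ has conditional mean zero given $(T,\Lambda,L)$.

Suppose that $X$ has a $t_\nu$-distribution. Its density restricted to a $k$-dimensional flat is a multiple of an affine image of the function $g$ in Lemma 2, with $p=d-k+\nu-1$. By (\ref{zero}), all the $z_i$ vanish almost everywhere. By Lemma 1(ii), every column of every $U_j$ has conditional mean zero. Since $\bar X-T$ is a linear combination of these columns with bounded coefficients depending only on $\Lambda$, relation (\ref{reg}) follows.

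Conversely, suppose that (\ref{reg}) holds and that the first block has size two. By Lemma 1(ii), the conditional mean of the sum of the vectors $X_i-T$ over block $j$ is a function $e_j(T,\Lambda_j,L_j)$. We have $\sum_je_j=0$ almost surely, and
\[
e_1(x,\lambda,H)=(1-2\lambda)\,\frac{z(x,\lambda,H)}{w(x,\lambda,H)}\in H.
\]
Since $D>0$ almost everywhere, the joint law of the pairs $(\Lambda_j,L_j)$ given $T=x$ has the same null sets as a product measure. A sum of functions of separate variables can vanish almost everywhere only if each is almost everywhere constant. Thus each $e_j$ depends only on $x$.

If $d\ge2$, the fixed vector $e_1(x)$ lies almost surely in the line $L_1$, whose conditional law has no atoms. Hence $e_1(x)=0$. If $d=1$, the block of size one contributes zero and the $r-1$ blocks of size two contribute equally, so again $e_1(x)=0$.

We conclude that $z(x,\cdot,\cdot)=0$ almost everywhere, for almost every $x$ at which the density of $T$ is positive. The remaining $x$ belong to some $N_{k_j}$. By Lemma 1(iii), almost every such $x$ either has $f(x)=0$ or lies in $N_1$, where $z$ vanishes in any case. Lemma 4 now shows that $X$ has a $t_\nu$-distribution.

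\subsection{Proof of Corollary 2}

Relation (\ref{plain}) follows from (\ref{reg}) with $\nu=2$ by conditioning on $T$.

For (\ref{depth}), take $m=0$ and $\Sigma=I_d$. By (\ref{S}) and Lemma 2 with $k=d$ and $p=1$, the depth is almost everywhere a multiple of $(1+|x|^2)^{-(d+1)/2}$. It is continuous, because a given point lies on the boundary of the random simplex with probability zero. For $d+1$ vectors in general position, exactly two of the $2^{d+1}$ choices of signs put the origin in their convex hull. Since $X$ is symmetric, $S(0)=2^{-d}$, which determines the constant.

\end{document}
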